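# Tuning the Langevin algorithm with a nearly linear number of gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a density on $\mathbb R^d$ becomes well conditioned after some unknown linear change of variables: in the new variables its potential has Hessian bounded by one, and it satisfies a Gaussian isoperimetric inequality with constant $K$. Log-concavity is not assumed. We give an adaptation scheme which, given an upper bound on $K$ and a cold start, produces a sample and a preconditioner with $O(K^4d\log^6B)$ gradient evaluations. Here $B$ is a crude known bound on $d$, $K$, the initial mis-scaling, the initial energy, the Lipschitz constant of the Hessian and the inverse accuracy. For fixed $K$ the dependence on $d$ is optimal up to logarithms. The learned preconditioner has condition number $O(K^2)$. With it, the Metropolis adjusted Langevin algorithm with a truncated drift mixes from a warm start in $\tilde O(K^2\sqrt d)$ steps.

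**Key words:** Adaptive Markov chain Monte Carlo, Langevin algorithms, Preconditioning, Isoperimetry, Query complexity.

## 1 Introduction

A Metropolis algorithm can be fast with one proposal covariance and arbitrarily slow with another. Adaptive MCMC tries to find a good covariance automatically (Haario et al. (2001), Andrieu and Moulines (2006)). Atchadé (2006) carried this idea over to the Metropolis adjusted Langevin algorithm with a truncated drift (T-MALA). He proved that the parameters converge, and observed in a simulation that the adaptive chain is almost as good as the optimally tuned one. His theorem does not say how long this takes. It leaves open the question behind the method: *if a good tuning exists, what does it cost to find one?*

The finite-time results known to us are of two kinds. Under isoperimetry alone, the bounds are polynomial in the condition number $\kappa$ measured in the user's coordinates (Vempala and Wibisono (2019), Chen and Gatmiry (2023), Andrieu et al. (2024)). Under log-concavity, more is known about preconditioning. Hird and Livingstone (2025) quantify what a given preconditioner gains. Hird et al. (2026) bound the cost of learning one from the unpreconditioned chain. Rounding methods (Lovász and Vempala (2007)) and Gaussian cooling (Hofgard and Lindsey (2026)) achieve logarithmic dependence on the initial scaling. If all Hessians are positive definite and mutually comparable, a single Hessian is already a good preconditioner. Without convexity the problem looks circular: Hessians are useful only after averaging over samples, and sampling is slow until a preconditioner is known.

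We show that $\tilde O(d)$ gradient evaluations suffice, with polylogarithmic dependence on $\kappa$, for targets that are smooth and satisfy a Gaussian isoperimetric or log-Sobolev inequality with bounded constant in some unknown coordinates. Order $d$ evaluations are already necessary for Gaussian targets (Chewi et al. (2023)). Up to logarithms, tuning for such a target thus costs as much as computing one Hessian matrix. The scheme is not the covariance recursion of Atchadé (2006). It is a different recursion, which stops after finitely many steps and leaves an ordinary T-MALA.

Section 2 contains the scheme and the results. Section 3 gives an example, and Section 4 the proofs.

## 2 Tuning the T-MALA

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$ with $U$ of class $C^2$. A *query* at $x$ returns $U(x)$ and $\nabla U(x)$. We count queries only, and arithmetic is exact. For a positive definite $M$, write $|u|_M=(u^TMu)^{1/2}$. The symbol $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants.

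The T-MALA with parameters $(\sigma,\Lambda,\delta)$ is the Metropolis–Hastings chain with proposal
$$N\Big(x-\frac{\sigma^2}{2}\,\frac{\delta\,\Lambda\nabla U(x)}{\max(\delta,|\nabla U(x)|_\Lambda)},\ \sigma^2\Lambda\Big).$$
This is the affine equivariant form of the kernel. The case $\delta=\infty$ is the MALA, and removing the drift gives the Random Walk Metropolis (RWM) algorithm. The *lazy* version of a kernel $P$ is $(I+P)/2$.

### 2.1 The adaptation scheme

The inputs are a point $x_0$ and three numbers $K,D,B$, whose meaning is given in Section 2.2. Put $\ell=\log B$ and
$$\omega=4\cdot10^6K,\quad q=64\ell,\quad \gamma=\frac{c_1}{K^2\ell^3},\quad m=\lceil C_1K^2\ell\rceil,\quad T=C_2Kd\ell,\quad n_0=\lceil C_3KT\ell\rceil .$$
The absolute constant $c_1$ is small and $C_1,C_2,C_3$ are large. Define
$$\mathcal L=\{u:U(x_0+u)<U(x_0)+2D\},\qquad b(y,v)=\frac{|v|}{h}\Big(\nabla U\big(y+hv/|v|\big)-\nabla U(y)\Big),$$
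with $h=B^{-25}$ and $b(y,0)=0$. Thus $b(y,v)$ approximates $\nabla^2U(y)v$.

The scheme keeps a guess $M$ for the unknown metric and tests it. Given $M$ and a covariance $W$ with $\operatorname{tr}(WM)=D$, a **trial** draws $z\sim N(0,W)$ and $t$ uniform on $[0,1]$, sets $y=x_0+\sqrt t\,z$, and makes three checks.

- (a) If $z\in\mathcal L$ and $|z|_M^2\ge D/1000$, it reports $z$ as *soft*.
- (b) Let $u=z/(10\sqrt\omega)$. If $u\notin\mathcal L$ and $|u|_M^2\le D/\omega$, it reports the pair $(u,u)$ as *stiff*.
- (c) Let $v_0\sim N(0,M^{-1})$ and $v_{j+1}=M^{-1}b(y,v_j)$ for $0\le j<\lceil20\ell\rceil$. If $|v_{j+1}|_M>\omega|v_j|_M$ for some $j$, it reports $(v_{j+1},v_j)$ as *stiff*.

**Algorithm 2.1.** [Learning a metric]

1. Start with $M=BI$, $V=B^{-1}I$, $N=0$ and $s=0$.
2. While $s<1$, perform the following *round*.

   2.1 Choose $Q$ with $Q^TVQ=I$ and $Q^TMQ=R=\operatorname{diag}(r_1,\dots,r_d)$, where $r_1\ge\dots\ge r_d$. Let $W$ be the multiple of $Q\exp(qQ^TNQ)Q^T$ with $\operatorname{tr}(WM)=D$. Run $m$ independent trials.

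   2.2 (*Correction.*) If there is a report, take one and rescale its vectors to have $M$-length one. Replace $M^{-1}$ by
   $$M^{-1}+uu^T+B^{-2}I\quad\text{if $u$ is soft},$$
   $$M^{-1}-\tfrac14(uu^T+vv^T)+B^{-2}I\quad\text{if $(u,v)$ is stiff}.$$

   2.3 (*Update.*) If there is no report, let $y$ be the point of the first trial. Draw an index $i$ with probability $p_i=r_i/\operatorname{tr}R$. Put $g=Q^Tb(y,Qe_i)$ and $a=(0,\dots,0,g_i/2,g_{i+1},\dots,g_d)^T$, and define $X$ by
   $$Q^TXQ=(ae_i^T+e_ia^T)/p_i .$$
   With $\eta=\min(\gamma/\operatorname{tr}R,\,1-s)$, set
   $$V\leftarrow V+\eta M,\qquad N\leftarrow N+\eta(M-X),\qquad s\leftarrow s+\eta. \tag{2.1}$$
3. Return $V$.

**Algorithm 2.2.** [Sampling and final tuning]

1. Put $\Lambda_0=V^{-1}/(4T)$. From $x_0$, make $n_0$ steps $x\leftarrow x-\Lambda_0\nabla U(x)$, and call the result $x_1$.
2. Run $m+1$ independent lazy RWM chains with proposal covariance $\Lambda_0$ and initial law $N(x_1,\Lambda_0)$, for $n_0$ steps each. Call their endpoints $\xi_0,\dots,\xi_m$.
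3. Average over $j=1,\dots,m$ the matrices with columns $b(\xi_j,e_1),\dots,b(\xi_j,e_d)$. Let $J$ be the symmetric part of the average. Return $\xi_0$ and $J$.

**Remark 2.1.**

1. Every report proves that $M$ is wrong, and there can be only $O(d\ell)$ corrections. A guess that survives the trials may still be far too large in a few directions, which would freeze the sampler there. The matrix $N$ records how much of $V$ has not been justified by observed curvature. The trials concentrate where this deficit is largest, and so either produce the missing curvature or force a correction.
2. The matrix $X$ estimates a whole Hessian from one column. Ordering the basis and discarding the upper part of the column gives it a variance that scales as $(\operatorname{tr}R)R$. This is why nearly $d$ columns suffice in total, although $M$ keeps changing.
3. Several ingredients are borrowed. The potential that counts corrections is that of Byrd and Nocedal (1989), also used in metric learning (Davis et al. (2007)). Matrix exponential weights come from Ahlswede and Winter (2002) and Arora and Kale (2007). The matrix $J$ estimates the Fisher preconditioner of Titsias (2023).

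### 2.2 Complexity of the scheme

For a Borel set $A$, let $\pi_H^+(A)=\liminf_{r\downarrow0}(\pi(A^r)-\pi(A))/r$, where $A^r$ is the $r$-neighbourhood of $A$ for $|\cdot|_H$.

**Assumption A1:** $K\ge1$, and there is a positive definite matrix $H$, unknown to the algorithm, such that:

(i) $-H\preceq\nabla^2U(x)\preceq H$ for all $x$;

(ii) for every Borel set $A$, with $p=\min(\pi(A),1-\pi(A))$,
$$\pi_H^+(A)\ge \mathsf I(p):=K^{-1/2}\,p\,\sqrt{\min(\log(1/p),D)}.$$

**Assumption A2:** $B\ge\max(d,K,B_0)$ for a large absolute constant $B_0$. Moreover $B^{-1}I\preceq H\preceq BI$, the map $\nabla^2U$ is $B$-Lipschitz in operator norm, and
$$U(x_0)-\inf U+d\log B\le D\le B^2 .$$

**Remark 2.2.**

1. The constant $K$ is the condition number of $\pi$ in the metric $H$, and any metric may be chosen. Assumption (A2) only fixes the range of the search. The Lipschitz bound is used only for the finite differences.
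2. Gaussian isoperimetry with constant $K$ means that (A1)(ii) holds for every $D$. One can then take $D=B^2$ as soon as $U(x_0)-\inf U\le B$, so that the starting point enters only through a logarithm.
3. Under (A1)(i), the log-Sobolev inequality $\operatorname{Ent}_\pi(f^2)\le2C_{LS}\,\pi(|\nabla f|^2_{H^{-1}})$ with $C_{LS}\ge1$ implies Gaussian isoperimetry with $K=C\,C_{LS}^2$ (Ledoux (1994); see Milman (2010)).
4. A Cheeger inequality $\pi_H^+(A)\ge\psi p$ with $\psi\le1$ gives (A1)(ii) with $K=D/\psi^2$. The cost below is then polynomial in $d$, $1/\psi$, $U(x_0)-\inf U$ and $\log B$, but no longer nearly linear in $d$.

Write $\mathcal I=\pi(\nabla^2U)$.

**Theorem 2.1.** *Assume (A1) and (A2). Algorithms 2.1 and 2.2 together make at most $CK^4d\log^6B$ queries, and the following hold.*

*(i) The law of $\xi_0$ is within $1/B$ of $\pi$ in total variation.*

*(ii) With probability at least $1-1/B$,*
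$$V\preceq4H\qquad\text{and}\qquad\tfrac12\mathcal I\preceq J\preceq\tfrac32\mathcal I. \tag{2.2}$$
*In that case (A1) holds with the known matrix $12KJ$ in place of $H$ and with $18K^2$ in place of $K$.*

*(iii) Condition on any $(V,J)$ satisfying (2.2). Consider the lazy T-MALA with $\Lambda=(12KJ)^{-1}$, a suitable $\sigma^2$ of order $1/(\sqrt d+\ell)$, and any $\delta\in[C\sqrt{d+\ell},\infty]$. From any initial law $\mu\le B\pi$, it is within $1/B$ of $\pi$ after $n_1=\lceil CK^2(\sqrt d+\ell)\ell\rceil$ steps. If it is started at $\xi_0$, then for $|f|\le1$ and $n\le B$,*
$$\mathbb E\Big(\frac1n\sum_{k<n}f(X_k)-\pi(f)\Big)^2\le \frac{Cn_1}{n}.$$

*Proof.* See Section 4.3. ∎

Under these assumptions, a bounded expectation can therefore be estimated with error $\varepsilon$ using $\tilde O(K^4d+K^2\sqrt d/\varepsilon^2)$ queries, tuning included.

The dependence of the first term on $d$ cannot be improved. Chewi et al. (2023, Theorem 2 and Corollary 19) show that sampling centered Gaussians of condition number $\kappa$ to a small constant accuracy requires $c\min(\sqrt\kappa,d)$ queries. For $\kappa=d^2$ these targets satisfy (A1) and (A2) with $K$ an absolute constant and $B$ polynomial in $d$. Hence, for any large enough fixed $K$ and $B$ a large enough power of $d$, the query complexity of sampling under (A1) and (A2) is $\tilde\Theta(d)$. We do not claim that the powers of $K$ are optimal. In particular, the learned metric is guaranteed condition number $O(K^2)$ and not $O(K)$.

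The theorem rests on two propositions, of which the first is the main one.

**Proposition 2.1.** *Assume (A1) and (A2). Algorithm 2.1 makes at most $CK^4d\ell^6$ queries, and its output satisfies $\operatorname{tr}(V^{-1}H)\le T$. With probability at least $1-B^{-2}$, it also satisfies $V\preceq4H$.*

*Proof.* See Section 4.1. ∎

**Proposition 2.2.** *Assume (A1) and (A2), and fix $V$ with $V\preceq4H$ and $\operatorname{tr}(V^{-1}H)\le T$. Then the law of each $\xi_j$ is within $B^{-6}$ of $\pi$ in total variation.*

*Proof.* See Section 4.2. ∎

## 3 An Example

Let $A$ be an unknown matrix with singular values in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa\ge2$, and let
$$U(x)=\sum_{i=1}^d w\big((Ax)_i\big),\qquad w(t)=t^2/2+2\cos t .$$
Then (A1)(i) holds with $H=3A^TA$. The log-Sobolev inequality is stable under bounded perturbations and under products, so Remark 2.2 gives (A1)(ii) with an absolute constant $K$. From any start with $|x_0|\le\kappa$, Theorem 2.1 yields a sample and a tuned T-MALA after $O(d\log^6(d\kappa))$ queries. The scheme makes no use of the product structure.

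Since $w''$ changes sign, the Hessian is indefinite outside a set of probability $2e^{-cd}$. Taking its absolute value is not a safe remedy, because that operation depends on the coordinates. For instance, $G=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ satisfies $\pm G\preceq H=\operatorname{diag}(r,1/r)$ for every $r>0$, while $|G|=I$ can exceed $H$ by an arbitrary factor. Algorithm 2.1 therefore justifies its output only by *averages* of Hessians, which stay below $H$ in all coordinates.

## 4 Proofs of the results

Sections 4.1 and 4.2 prove the two propositions, and Section 4.3 the theorem. They use the auxiliary lemmas of Section 4.4. The constant $B_0$ is chosen after all the others.

### 4.1 Proof of Proposition 2.1

We have $b(y,v)=\bar Gv$, where $\bar G$ is an average of Hessians along a segment of length $h$ starting at $y$. Therefore
$$|u^Tb(y,v)|\le|u|_H|v|_H,\qquad |b(y,v)-\nabla^2U(y)v|\le B^{-24}|v|. \tag{4.1}$$
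By Lemma 4.4(i), $U(x_0+u)-U(x_0)\le\sqrt{2D}\,|u|_H+|u|_H^2/2$. Together with Lemma 4.4(iv), this gives
$$\{|u|_H^2\le D\}\subset\mathcal L\subset\{|u|_H^2\le400KD\}. \tag{4.2}$$

**Lemma 4.1.** *In every run there are at most $Cd\ell$ corrections and at most $CK^2d\ell^4\le B^4$ rounds. At all times*
$$\operatorname{tr}(M^{-1}H)\le T,\qquad B^{-4}I\preceq M\preceq B^2I,\qquad B^{-1}I\preceq V\preceq2B^2I .$$

*Proof.* Rescale the reported vectors to $M$-length one. By (4.2), a soft vector has $|u|_H^2\le4\cdot10^5K\le\omega/8$. A stiff pair has $|u|_H|v|_H\ge\omega$. For check (b) this follows from (4.2). For check (c) it follows from
$$\omega|v_{j+1}|_M|v_j|_M<|v_{j+1}|_M^2=v_{j+1}^Tb(y,v_j)\le|v_{j+1}|_H|v_j|_H .$$

Let $\beta=\omega/(4\log2)$ and
$$\Psi=\operatorname{tr}(M^{-1}H)-\beta\log\det(M^{-1}H).$$
Ignore first the term $B^{-2}I$ in step 2.2. A soft correction doubles the determinant and adds at most $\omega/8$ to the trace. A stiff correction preserves positive definiteness, multiplies the determinant by at least $1/2$, and lowers the trace by $(|u|_H^2+|v|_H^2)/4\ge\omega/2$. In both cases $\Psi$ falls by at least $\omega/8$. Adding $B^{-2}I$ raises $\Psi$ by at most $1$. So every correction lowers $\Psi$ by at least $\omega/9$.

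Initially $\Psi\le d+2\beta d\ell$. Since $\beta\log x\le x/2+\beta\log(2\beta)$, we always have
$$\Psi\ge\tfrac12\operatorname{tr}(M^{-1}H)-d\beta\log(2\beta).$$
This bounds the number of corrections and, for $C_2$ large, gives the trace bound. It follows that $M\succeq H/T\succeq B^{-4}I$. The added term ensures $M\preceq B^2I$, and the bounds on $V$ follow from $s\le1$.

Every update except the last multiplies $\det V$ by $\det(I+\eta R)\ge1+\gamma$. So there are at most $Cd\ell/\gamma$ updates. ∎

Call a trial *regular* if it makes no report and $\|M^{-1/2}\nabla^2U(y)M^{-1/2}\|\le4\omega$. Let $\rho$ be the probability that a trial makes a report, given $M$ and $W$.

**Lemma 4.2.** *(i) The probability that a trial makes no report and is not regular is at most $B^{-19}$.*

*(ii) There is $\rho_0=c/K^2$ such that, if $\rho\le\rho_0$, then*
$$\mathbb E\big[\operatorname{tr}(W\nabla^2U(y))\mid\text{regular}\big]\ge3\operatorname{tr}(WM).$$

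*Proof.* (i) Fix $y$ such that $A=M^{-1/2}\nabla^2U(y)M^{-1/2}$ has an eigenvalue of modulus above $4\omega$, with unit eigenvector $\theta$. Put $w_j=M^{1/2}v_j$. By (4.1) and Lemma 4.1, $|w_{j+1}-Aw_j|\le B^{-20}|w_j|$.

Since $w_0$ is standard Gaussian, $|\theta^Tw_0|\ge B^{-20}|w_0|$ except with probability at most $\sqrt d\,B^{-20}$. Suppose that this holds and that there is no report. Then $|w_j|\le\omega^j|w_0|$, so
$$|\theta^Tw_{j+1}|\ge4\omega|\theta^Tw_j|-\omega^j|\theta^Tw_0| .$$
By induction, $|\theta^Tw_j|\ge(3\omega)^j|\theta^Tw_0|$. Hence $3^j\le B^{20}$, which is false for $j=\lceil20\ell\rceil$.

(ii) Take $\rho_0\le1/100$. By check (a) and Lemma 4.5(i),
$$\mathbb P(z\in\mathcal L)\le\rho+\sqrt{e/1000}\le0.1 .$$
We have $U\ge U(x_0)-D$ everywhere. Integrating the heat equation over $t\in[0,1]$ gives
$$\mathbb E\operatorname{tr}(W\nabla^2U(y))=2\big(\mathbb E\,U(x_0+z)-U(x_0)\big)\ge2(0.9\cdot2D-0.1D)=3.4D. \tag{4.3}$$

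In check (b), Markov's inequality gives $\mathbb P(|u|_M^2>D/\omega)\le1/100$, so $\mathbb P(u\in\mathcal L)\ge0.98$. By (4.2) and Lemma 4.5(i), $\mathbb E|u|_H^2\le CKD$. This means $\operatorname{tr}(WH)\le CK^2D$.

Now $\operatorname{tr}(W\nabla^2U)\le\operatorname{tr}(WH)$ everywhere. The trials that are not regular thus contribute at most $(\rho_0+B^{-19})CK^2D\le0.4D$ to (4.3), if $c$ is small. The regular trials contribute at least $3D$, and conditioning can only increase this positive amount. ∎

Within a round, write $\hat Y=Q^TYQ$ for any symmetric $Y$. Let $X^\circ$ be defined like $X$, with $\nabla^2U(y)Qe_i$ in place of $b(y,Qe_i)$.

**Lemma 4.3.** *We have $-M/8\preceq X-X^\circ\preceq M/8$. If the first trial is regular, then, with expectations over the index $i$ only,*
$$\mathbb EX^\circ=\nabla^2U(y),\qquad\|\hat X^\circ\|\le8\omega\operatorname{tr}R,\qquad\mathbb E(\hat X^\circ)^2\preceq C\omega^2\ell^2(\operatorname{tr}R)\,R .$$

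*Proof.* Lemma 4.1 gives $\|Q\|^2\le B$, $r_d\ge B^{-6}/2$ and $\operatorname{tr}R\le B^4$. By (4.1),
$$\|\hat X-\hat X^\circ\|\le2B^{-23}/p_i\le4B^{-13}\le r_d/8,$$
which proves the first claim.

Write $Q^T\nabla^2U(y)Q=R^{1/2}AR^{1/2}$. Regularity means $\|A\|\le4\omega$. Let $L$ be the lower triangular part of $A$ with its diagonal halved, so that $A=L+L^T$. Then
$$\hat X^\circ=(a_ie_i^T+e_ia_i^T)/p_i,\qquad a_i=\sqrt{r_i}\,R^{1/2}Le_i .$$
Summing against $p_i$ gives the mean.

The vector $Le_i$ is supported on the coordinates $j\ge i$, where $r_j\le r_i$. Thus $|a_i|\le4\omega r_i$, which gives the norm bound.

Finally, $(F+F^T)^2\preceq2(FF^T+F^TF)$ for any square matrix $F$. Therefore
$$\mathbb E(\hat X^\circ)^2\preceq2\sum_i\frac{a_ia_i^T+|a_i|^2e_ie_i^T}{p_i}\preceq2(\operatorname{tr}R)\big(R^{1/2}LL^TR^{1/2}+16\omega^2R\big).$$
Lemma 4.5(ii) gives $\|L\|\le C\omega\ell$. ∎

*Proof of Proposition 2.1.* A round costs at most $Cm\ell$ queries, so Lemma 4.1 gives the total. Number the updates by $k$. The output is $V=B^{-1}I+\sum_k\eta_kM_k$ with $\sum_k\eta_k=1$. By convexity,
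$$\operatorname{tr}(V^{-1}H)\le\sum_k\eta_k\operatorname{tr}(M_k^{-1}H)\le T .$$
It remains to prove $V\preceq4H$.

Say that a round *fails* if it makes an update although $\rho>\rho_0$ or its first trial is not regular. By Lemma 4.2(i), this has conditional probability at most $(1-\rho_0)^m+B^{-19}\le2B^{-19}$, for $C_1$ large. So some round fails with probability at most $2B^{-15}$.

For the analysis only, introduce a second matrix $N'$. It starts at zero and changes at each update by
$$N'\leftarrow N'+\eta(X-H-M/4).$$
We follow $F(N,V)$ and $F(N',V)$, where
$$F(N,V)=\operatorname{tr}\exp(qV^{-1/2}NV^{-1/2}).$$
A correction changes neither of them.

Condition on the past and on the event that the current round is an update that does not fail. Then $\rho\le\rho_0$. Since the trials are independent, $y$ has the law of the point of a trial conditioned to be regular. Lemmas 4.2 and 4.3 give
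$$\mathbb EX^\circ\preceq H,\qquad\operatorname{tr}\big(e^{q\hat N}\,\mathbb E\hat X^\circ\big)\ge3\operatorname{tr}\big(e^{q\hat N}R\big). \tag{4.4}$$
The increments of $N$ and $N'$ are bounded above, respectively, by
$$Y=\eta(2M-X^\circ),\qquad Y'=\eta(X^\circ-\mathbb EX^\circ-M/8).$$
The number $\eta$ is determined by the past, and $\eta\operatorname{tr}R\le\gamma$. Also $R^2\preceq(\operatorname{tr}R)R$. By Lemma 4.3, for $c_1$ small, both $Z=Y$ and $Z=Y'$ satisfy
$$q\|\hat Z\|\le Cq\omega\gamma\le1,\qquad q\,\mathbb E\hat Z^2\preceq Cq\omega^2\ell^2\gamma\,\eta R\preceq\eta R/8 .$$
By (4.4) and $\mathbb E\hat Y'=-\eta R/8$, it follows that
$$\operatorname{tr}\big(e^{q\hat N}\,\mathbb E(\hat Y+q\hat Y^2)\big)\le0,\qquad\mathbb E(\hat Y'+q\hat Y'^2)\preceq0 .$$
Lemma 4.6 now shows that the conditional expected increase of each of $F(N,V)$ and $F(N',V)$ is at most $d$.

Set both quantities to zero from the first failure on. They start at $d$ and there are at most $B^4$ rounds, so their final values have expectation at most $2B^5$. By Markov's inequality, with probability at least $1-4B^{-3}-2B^{-15}\ge1-B^{-2}$, no round fails and both final values are at most $B^8$. Since $q=64\ell$, this implies $N\preceq V/8$ and $N'\preceq V/8$.

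The matrices $X$ cancel in the sum $N+N'$, and we obtain
$$\tfrac34(V-B^{-1}I)-H=N+N'\preceq\tfrac14V .$$
As $B^{-1}I\preceq H$, this gives $V\preceq\frac72H$. ∎

### 4.2 Proof of Proposition 2.2

The conductance bound below follows Andrieu et al. (2024), and the last step follows Goel et al. (2006). We change coordinates so that $H=I$ and write $\bar U=U-\inf U$. With $\lambda=1/(16T)$, the hypotheses become
$$\Lambda_0\succeq\lambda I,\qquad\operatorname{tr}\Lambda_0\le1/4 .$$

*The starting law.* Each descent step lowers $U$ by at least $\frac12|\nabla U|^2_{\Lambda_0}\ge\frac\lambda2|\nabla U|^2$. By Lemma 4.4(v), it multiplies $\bar U$ by at most $1-c\lambda/K$ as long as $\bar U\ge CKd$. Since $\bar U(x_0)\le D\le B^2$, we get $\bar U(x_1)\le\min(D,CKd)$ for $C_3$ large.

Let $f_n$ be the density with respect to $\pi$ of the chain at time $n$, and put $v_n=\pi(f_n^2)$. For $z\sim N(0,\Lambda_0)$ we have $\bar U(x_1+z)\le2\bar U(x_1)+|z|^2$ and $\mathbb Ee^{|z|^2}\le\sqrt2$. Lemma 4.4(iii) then gives $v_0\le\sqrt2\,\lambda^{-d/2}B^de^{2\bar U(x_1)}$. Hence
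$$\log v_0\le C\min(D,Kd\ell). \tag{4.5}$$

*Conductance.* Let $P$ be the RWM kernel. We have $U(x+z)-U(x)\le|z|^2/2$ whenever $z^T\nabla U(x)\le0$. By symmetry and Jensen's inequality, the acceptance probability at every $x$ is at least $\frac12\mathbb Ee^{-|z|^2/2}\ge0.44$.

Let $|x-x'|\le\sqrt\lambda/4$ and $\pi(x)\ge\pi(x')$. The two proposals are within $1/8$ in total variation, and any point is at least as likely to be accepted from $x'$ as from $x$. So $P(x,\cdot)$ and $P(x',\cdot)$ share mass at least $1/4$.

Let $\pi(A)=p\le1/2$. The sets
$$A_1=\{x\in A:P(x,A^c)<1/8\},\qquad A_2=\{x\notin A:P(x,A)<1/8\}$$
are therefore at distance at least $\sqrt\lambda/4$. Let $A_3$ be the complement of their union. By reversibility, the flow out of $A$ is at least $\pi(A_3)/16$.

If $A_1$ or $A_2$ has mass at most $p/2$, then $\pi(A_3)\ge p/2$. Otherwise we integrate (A1)(ii) over the neighbourhoods of $A_1$. Since $\mathsf I$ increases on $(0,1/2]$, this gives $\pi(A_3)\ge\frac14\sqrt\lambda\,\mathsf I(p/2)$. Thus the conductance $\Phi(p)$ of the lazy chain, over sets of mass at most $p$, satisfies
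$$\Phi(p)^2\ge c\min\Big(1,\frac\lambda K\min\big(\log(1/p),D\big)\Big). \tag{4.6}$$

*Convergence.* Let $\mathcal E$ be the Dirichlet form of the lazy chain. Laziness gives $v_n-v_{n+1}\ge\mathcal E(f_n)$. Cheeger's inequality gives $\mathcal E(g)\ge\frac12\Phi(p)^2\pi(g^2)$ for $g\ge0$ supported on a set of mass at most $p\le1/2$.

If $v_n\ge8$, apply this to $g=(f_n-v_n/4)_+$. Its support has mass at most $4/v_n$, and it satisfies $\pi(g^2)\ge v_n/2$ and $\mathcal E(g)\le\mathcal E(f_n)$. By (4.5), $\log v_n\le CD$ and $(\lambda/K)\log v_n\le C$. So (4.6) yields
$$\log v_{n+1}\le(1-c\lambda/K)\log v_n .$$
Hence $v_n\le8$ after $CK\ell/\lambda$ steps.

The spectral gap is at least $\Phi(1/2)^2/2\ge c\lambda/K$. After a further $CK\ell/\lambda$ steps we have $v_n-1\le B^{-12}$. This proves the proposition for $C_3$ large. ∎

### 4.3 Proof of Theorem 2.1

Algorithm 2.2 makes at most $Cm(n_0+d)\le CK^4d\ell^3$ queries. The total count and (i) follow from the two propositions.

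(ii) Condition on a $V$ with $V\preceq4H$. By Proposition 2.2, we may replace $\xi_1,\dots,\xi_m$ by independent draws from $\pi$, at a cost $mB^{-6}$ in probability.

The matrices $H^{-1/2}\nabla^2U(\xi_j)H^{-1/2}$ have norm at most one. By the matrix Hoeffding inequality (Tropp (2012), Theorem 1.3), their average differs from its mean by more than $t$ in norm with probability at most $2de^{-mt^2/32}$. For $t=1/(24K)$ and $C_1$ large, this is at most $B^{-3}$. By (4.1), the finite differences add an error of at most $B^{-22}$ in the same norm. Thus, by Lemma 4.4(ii),
$$\pm(J-\mathcal I)\preceq H/(12K)\preceq\mathcal I/2 .$$
The failure probabilities sum to less than $1/B$, which proves (2.2).

Lemma 4.4(ii) now gives $H\preceq12KJ\preceq18KH$. The first inequality preserves (A1)(i). The second gives (A1)(ii) with constant $18K^2$.

(iii) Use coordinates in which $\Lambda=I$. Then $\|\nabla^2U\|\le1$, and $\pi$ satisfies a Cheeger inequality with constant $\psi=c/K$.

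We apply Theorem 1 of Chen and Gatmiry (2023), with the Hessian bounded by $1$ and its trace by $d$. Put $\tau=\max\{\sqrt d,\log(d^{1/4}B/(\psi\varepsilon))\}$. The theorem states that the lazy MALA with $\sigma^2=c/\tau$, started from $\mu\le B\pi$, is within $\varepsilon$ of $\pi$ after $C\tau\psi^{-2}\log(B/\varepsilon)$ steps. Taking $\varepsilon=1/(2B)$ settles the case $\delta=\infty$.

For finite $\delta$, we use the known fact that the gradient is sub-Gaussian under $\pi$. Integrating the inequality $U(x-\theta)\le U(x)-\theta^T\nabla U(x)+|\theta|^2/2$ gives $\pi(e^{\theta^T\nabla U})\le e^{|\theta|^2/2}$. Averaging over $\theta\sim N(0,I/2)$ gives $\pi(e^{|\nabla U|^2/4})\le2^{d/2}$.

The law of the MALA stays below $B\pi$. A proposal $y$ made from $x$ with standard Gaussian noise $\zeta$ satisfies $|\nabla U(y)|\le C(|\nabla U(x)|+|\zeta|)$. So, except with probability $1/(2B)$, all gradients met in the first $n_1$ steps have norm at most $C\sqrt{d+\ell}$. On that event the MALA and the T-MALA driven by the same random variables coincide. This proves the mixing bound.

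Finally, apply the mixing bound to $\mu\propto(2+f)\pi$. It shows that the stationary chain has $|\operatorname{Cov}(f(X_0),f(X_k))|\le C/B$ for $k\ge n_1$. Its mean square error is thus at most $C(n_1/n+1/B)$. Given $V$, the point $\xi_0$ is independent of $J$, so starting from $\xi_0$ changes the error by at most $4B^{-6}$. Since $n\le B$, the claim follows. ∎

### 4.4 Auxiliary lemmas

**Lemma 4.4.** *Assume (A1) and (A2), and use coordinates in which $H=I$. Let $\varphi$ be the standard Gaussian density, $\Sigma_\pi$ the covariance of $\pi$, and $\bar U=U-\inf U$. Then:*

*(i) $|\nabla U|^2\le2\bar U$.*

*(ii) $\Sigma_\pi\preceq6KI$ and $I/(6K)\preceq\mathcal I\preceq I$.*

*(iii) $B^{-d}\varphi(0)e^{-\bar U}\le\pi\le\varphi(0)e^{-\bar U}$.*

*(iv) The set $\{\bar U\le3D\}$ has diameter at most $20\sqrt{KD}$.*

*(v) If $CKd\le\bar U(x)\le D$, then $|\nabla U(x)|^2\ge c\,\bar U(x)/K$.*

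*Proof.* The upper bound on the Hessian gives
$$\pi(y)\ge\frac{\pi(x)}{\varphi(0)}\,\varphi\big(y-x+\nabla U(x)\big). \tag{4.7}$$
Integrating in $y$ shows that $\sup\pi\le\varphi(0)$. In particular $U$ is bounded below.

(i) This follows from $U(x-\nabla U(x))\le U(x)-|\nabla U(x)|^2/2$.

(ii) By Cheeger's inequality, the Poincaré constant of $\pi$ is at most $4K/\log2\le6K$. This bounds $\Sigma_\pi$. Integration by parts gives $\mathcal I=\pi(\nabla U\nabla U^T)$ and $\operatorname{Cov}_\pi(\nabla U,x)=I$. The Cauchy–Schwarz inequality then gives $\mathcal I\succeq\Sigma_\pi^{-1}$. The bound $\mathcal I\preceq I$ is immediate.

(iii) The upper bound was shown above. For the lower bound, $-\log\sup\pi$ is at most the entropy of $\pi$. This is at most the entropy of $N(0,6KI)$, which equals $-\log\varphi(0)+\frac d2\log(6eK)\le-\log\varphi(0)+d\ell$.

(iv) Let $\bar U(x)\le3D$ and $x'=x-\nabla U(x)$. By (4.7) and (iii), $\pi\ge e^{-4D}\varphi(\cdot-x')$. So every half-space with $x'$ on its boundary has mass at least $e^{-5D}$. Apply (A1)(ii) to parallel half-spaces. For any unit vector $\theta$, the distance from $\theta^Tx'$ to the median of $y\mapsto\theta^Ty$ under $\pi$ is then at most
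$$\int_{e^{-5D}}^{1/2}\frac{dp}{\mathsf I(p)}\le6\sqrt{KD}.$$
Since $|x-x'|\le\sqrt{6D}$, the claim follows.

(v) Let $Y\sim N(x,I)$, $f=\varphi(\cdot-x)/\pi$ and $t_0=e^{\bar U(x)/2}$. Then
$$\pi(|\nabla f|)=\mathbb E|\nabla U(Y)-(Y-x)|\le|\nabla U(x)|+2\sqrt d .$$
For $t\ge t_0$ we have $\pi(f>t)\le1/t_0\le1/2$. The coarea inequality and (A1)(ii) give
$$\pi(|\nabla f|)\ge\sqrt{\frac{\bar U(x)}{2K}}\int_{t_0}^\infty\pi(f>t)\,dt=\sqrt{\frac{\bar U(x)}{2K}}\ \mathbb E\Big(1-\frac{t_0}{f(Y)}\Big)_+ .$$
By (iii) and (A1)(i),
$$\log f(Y)\ge\bar U(x)+\nabla U(x)^T(Y-x)-|Y-x|^2 .$$
With probability at least $3/8$, the middle term is nonnegative and $|Y-x|^2\le4d$. In that case $f(Y)\ge2t_0$. Hence $|\nabla U(x)|+2\sqrt d\ge\frac3{16}\sqrt{\bar U(x)/(2K)}$, which gives (v) for $C$ large. ∎

The next two facts are standard. The second is due to Kwapień and Pełczyński (1970).

**Lemma 4.5.** *(i) A centered Gaussian vector $\zeta\neq0$ satisfies $\mathbb P(|\zeta|^2\le\varepsilon\,\mathbb E|\zeta|^2)\le\sqrt{e\varepsilon}$.*

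*(ii) If $L$ is the lower triangular part of a $d\times d$ matrix $A$, with the diagonal halved, then $\|L\|\le(\log_2d+2)\|A\|$.*

*Proof.* (i) We have $\mathbb Ee^{-\theta|\zeta|^2}\le(1+2\theta\,\mathbb E|\zeta|^2)^{-1/2}$. Apply Markov's inequality with $\theta=1/(2\varepsilon\,\mathbb E|\zeta|^2)$.

(ii) Repeated bisection of the index set writes the strictly lower part as a sum of $\lceil\log_2d\rceil$ matrices. Each consists of submatrices of $A$ with disjoint rows and disjoint columns, and so has norm at most $\|A\|$. The halved diagonal has norm at most $\|A\|/2$. ∎

**Lemma 4.6.** *Let $F(N,V)=\operatorname{tr}\exp(qV^{-1/2}NV^{-1/2})$. Fix a symmetric $N$, positive definite matrices $V\preceq V_+$, and $Q$ with $Q^TVQ=I$. Let $Y$ be a random symmetric matrix with*
$$q\|\hat Y\|\le1\qquad\text{and}\qquad\operatorname{tr}\big(e^{q\hat N}\,\mathbb E(\hat Y+q\hat Y^2)\big)\le0 .$$
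*If $N_+\preceq N+Y$, then $\mathbb E\,F(N_+,V_+)\le F(N,V)+d$.*

*Proof.* Let $\lambda_k$ and $\lambda_k^+$ be the ordered eigenvalues of $N_+$ relative to $V$ and to $V_+$. The min-max formula gives $\lambda_k^+\le\max(\lambda_k,0)$. So $F(N_+,V_+)\le F(N_+,V)+d$.

We now use the monotonicity of the trace exponential, the Golden–Thompson inequality, and $e^x\le1+x+x^2$ on $[-1,1]$. They give
$$F(N_+,V)\le\operatorname{tr}e^{q\hat N+q\hat Y}\le\operatorname{tr}\big(e^{q\hat N}(I+q\hat Y+q^2\hat Y^2)\big).$$
Taking expectations completes the proof. ∎
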